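# Combining Regression Procedures by Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yang (2000) proved that countably many regression procedures can be merged into one whose squared $L_2$ risk is comparable to that of each of them, at an extra cost of order $1/n$. We give a simpler proof. The weights of the procedures are updated by pairwise comparisons, so they sum to one by antisymmetry and there is no normalizing constant to estimate. The risk bound then follows from $\cosh z\le e^{z^2/2}$ and one line of algebra with the first two moments of the response. The conclusion is stronger than the original: the leading constant is one, no list of variance functions is needed, and the errors need only have bounded conditional variance. A short proof of the original bound for Yang's own estimator is also included.

*Keywords:* Adaptive estimation, aggregation, oracle inequality, pairwise comparison.

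## 1. Introduction

Kernels, splines, wavelets and neural nets each suit a different kind of regression function, and one seldom knows which kind produced the data. Yang (2000, Theorem 1) showed that the choice can be avoided. Under normal errors, any countable list of procedures can be combined so that the risk is, up to a constant factor and penalty terms, no larger than the averaged risk of any member.

Yang's proof passes through density estimation. It turns the regression estimates into normal densities, mixes them, bounds the Kullback–Leibler risk of the mixture, and recovers a regression estimate by Hellinger projection. Later authors removed this detour by applying exponential weights directly to squared errors; see Catoni (2004), Bunea and Nobel (2008), Juditsky, Rigollet and Tsybakov (2008) and Audibert (2009). That is the simplest earlier route we know. Its main work is to control the normalizing constant of the weights, which for normal errors takes a moment generating function and a verification of concavity.

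The proof given here has no such step. We use an update that conserves total weight by itself. In each round, the expected increase in the logarithm of a procedure's weight is at least a fixed multiple of its advantage in risk over the current average. Since a weight never exceeds one, the accumulated advantage is bounded, and this is the theorem.

Several ingredients come from earlier work. Telescoping logarithms and averaging over sample sizes go back to Barron (1987), Catoni (1997) and Yang (2000). The closest precedent is Audibert (2009, Section 6), whose randomized algorithm corrects a pairwise loss difference $z$ to $z-z^2/2$ and is analyzed through symmetry and the same bound on $\cosh$. Updates that conserve total weight appear in Gaillard, Stoltz and van Erven (2014), building on Cesa-Bianchi, Mansour and Stoltz (2007), for bounded losses. The tanh form of our update is the pairwise comparison rule of evolutionary game theory (e.g., Traulsen, Nowak and Pacheco (2006)). Scoring a candidate at its midpoint with the current average is taken from van der Hoeven, Zhivotovskiy and Cesa-Bianchi (2023). Our contribution is the combination of the last two devices and the resulting cancellation (7), which we have not seen elsewhere.

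Section 2 fixes notation and recalls Yang's bound. Section 3 gives the constructions and results, Section 4 compares the argument with earlier ones, and Section 5 contains the proofs, which rely on none of the cited results.

## 2. Some setups

Let $Z_l=(X_l,Y_l)$, $l\ge1$, be independent copies of $(X,Y)$, and put $Z^l=(Z_1,\dots,Z_l)$. Write
$$u(x)=E(Y\mid X=x),\qquad \sigma^2(x)=\operatorname{Var}(Y\mid X=x).$$
We assume throughout that $|u|\le A$ and $\sigma\le\overline\sigma$ for known positive constants $A$ and $\overline\sigma$. The distribution $P_X$ of $X$ is arbitrary and unknown, and $\|\cdot\|$ is the norm of $L_2(P_X)$.

A procedure $\delta$ gives a measurable estimator $\hat u_{\delta,l}$ based on $Z^l$ for each $l$. Its risk is $R(l;\delta)=E\|u-\hat u_{\delta,l}\|^2$. Let $\Delta=\{\delta_j\}$ be a finite or countable list of procedures, with estimators $\hat u_{j,l}$ and positive weights $\pi_j$ summing to one. Fix integers $1\le N\le n$ and set $n_0=n-N+1$.

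Yang (2000, Sections 2 and 3.1) works under the following additional condition.

**Condition G.** Given $X$, the response $Y$ is normal. A countable list of variance functions $\sigma_k^2$ is given, with positive weights $\omega_k$ summing to one. Moreover $\overline\sigma>1$, and $\sigma$ and all the $\sigma_k$ take values in $[1/\overline\sigma,\overline\sigma]$.

Under this condition, his Theorem 1 constructs a procedure $\delta$, not depending on $u$, $\sigma$ or $P_X$, such that
$$R(n;\delta)\le C_{A,\overline\sigma}\left\{\inf_k\left(\frac1N\log\frac1{\omega_k}+\|\sigma^2-\sigma_k^2\|^2\right)+\inf_j\left(\frac1N\log\frac1{\pi_j}+\frac1N\sum_{l=n_0}^nR(l;\delta_j)\right)\right\}.\tag{1}$$

## 3. Adaptation risk bounds

### 3.1. A pairwise recipe

Let $V=\overline\sigma^2+4A^2$. Let $f_{j,l}$ be $\hat u_{j,l}$ truncated to $[-A,A]$, so that $|u-f_{j,l}|\le|u-\hat u_{j,l}|$.

Start with $w_{j,n_0}=\pi_j$. Given the weights at time $l$, form the average $m_l=\sum_jw_{j,l}f_{j,l}$. When $Z_{l+1}$ arrives, evaluate all functions at $X_{l+1}$ and score procedure $j$ against procedure $i$ by
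$$z_{ij}=\frac{(f_{j,l}-f_{i,l})(Y_{l+1}-c_{ij})}{2V},\qquad c_{ij}=\frac{f_{i,l}+f_{j,l}+2m_l}{4}.\tag{2}$$
Then update the weights by
$$w_{j,l+1}=w_{j,l}\sum_iw_{i,l}\,(1+\tanh z_{ij}).\tag{3}$$
The new weights are positive because $|\tanh|<1$. They sum to one because $\tanh z_{ij}=-\tanh z_{ji}$. The combined procedure $\delta^\dagger$ returns
$$\hat u_n=\frac1N\sum_{l=n_0}^nm_l,$$
which depends only on $Z^n$.

To interpret the rule, note that $2Vz_{ij}$ is the squared prediction error of $(f_{i,l}+m_l)/2$ minus that of $(f_{j,l}+m_l)/2$. Draw two procedures independently from the current weights, and let $j$ beat $i$ with probability $(1+\tanh z_{ij})/2$. Then (3) is the distribution of the winner.

### 3.2. Risk bound

**THEOREM 1:** *Whenever $|u|\le A$ and $\sigma\le\overline\sigma$, the procedure $\delta^\dagger$ satisfies*
$$R(n;\delta^\dagger)\le\inf_j\left(\frac{4(\overline\sigma^2+4A^2)}{N}\log\frac1{\pi_j}+\frac1N\sum_{l=n_0}^nR(l;\delta_j)\right).\tag{4}$$

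**REMARKS:**

1. The first infimum in (1) is nonnegative. Hence (4) implies (1) with $C_{A,\overline\sigma}=\max(1,4V)$, for every list of variance functions and every choice of the $\omega_k$.

2. Condition G is not used. The errors may be asymmetric and heavy-tailed, their distribution may vary with $x$, and their variance may vanish.

3. For $M$ procedures, an update takes order $M^2$ operations, against order $M$ for exponential weights. No integration or minimization is required.

### 3.3. The original recipe

Yang's theorem can also be read as a statement about his particular estimator. We prove that statement as well.

Let $\phi_{t,s}$ be the normal density with mean $t$ and variance $s^2$. For densities $p$ and $q$ on the line, put
$$d_H^2(p,q)=\int(\sqrt p-\sqrt q)^2=2-2\int\sqrt{pq}.$$
For $\theta=(j,k)$, let $g_{\theta,l}(\cdot\mid x)=\phi_{\hat u_{j,l}(x),\sigma_k(x)}$. Starting from $v_{\theta,n_0}=\pi_j\omega_k$, define
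$$q_l=\sum_\theta v_{\theta,l}\,g_{\theta,l},\qquad v_{\theta,l+1}=v_{\theta,l}\,\frac{g_{\theta,l}(Y_{l+1}\mid X_{l+1})}{q_l(Y_{l+1}\mid X_{l+1})},\qquad \bar q=\frac1N\sum_{l=n_0}^nq_l.\tag{5}$$
Let $(t(x),s(x))$ be a measurable minimizer of $d_H(\bar q(\cdot\mid x),\phi_{t,s})$ over $|t|\le A$ and $1/\overline\sigma\le s\le\overline\sigma$. Yang's procedure $\delta^*$ returns the function $t$.

**THEOREM 2** (Yang (2000))**:** *Under Condition G, the procedure $\delta^*$ satisfies (1) with $C_{A,\overline\sigma}=16\,\overline\sigma^4(A^2+\overline\sigma^2)$.*

Our proof of Theorem 2 keeps Yang's plan and only shortens it. Following a single weight replaces the calculations with joint densities. The Cauchy–Schwarz inequality replaces the Hellinger formula for normal densities and the chord estimate. The new argument of this paper is the proof of Theorem 1, which does not use Theorem 2.

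## 4. Discussion

The natural benchmark is the argument of Juditsky, Rigollet and Tsybakov (2008, Lemma 4.1 and Theorem 4.2). It is stated for finitely many fixed functions but extends to the present setting. It shares our telescoping and averaging, so the comparison concerns a single round. With exponential weights at temperature $\beta$, one must show that
$$E\log\sum_iw_i\exp\left\{\frac{(Y-m)^2-(Y-f_i)^2}{\beta}\right\}\le0,\qquad m=\sum_iw_if_i.$$
One first moves the expectation inside the logarithm by Jensen's inequality. The normal moment generating function then turns the $i$th exponential into $\psi(f_i)$, where
$$\psi(a)=\exp\left\{\frac{(u-m)^2-(u-a)^2}{\beta}+\frac{2\sigma^2(a-m)^2}{\beta^2}\right\}.$$
Next one differentiates twice to find the values of $\beta$ for which $\psi$ is concave on $[-A,A]$, uniformly in $u$, $m$ and $\sigma$. A second use of Jensen's inequality finishes the round.

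In our proof a round takes one use of Jensen's inequality, the bound on $\cosh$, and the mean and variance of $Y$. The counterpart of $\psi$ is the right side of (7). It is affine in $f_i$, so there is no concavity to verify and the average over $i$ is exact. No exponential moment is taken, which is why normality drops out.

Other known routes need more tools or prove less. Selection on held-out data (e.g., Wegkamp (2003)) uses a deviation inequality and a union bound, and gives a leading constant larger than one. The leave-one-out proof of Høgsgaard, Rebeschini and Wegel (2026) avoids averaging over sample sizes, but it assumes a bounded loss and so excludes normal errors. Under a conditional second moment assumption, Moulin, Esposito and van der Hoeven (2025) bound the squared-loss regret against $M$ experts over $N$ rounds by a multiple of $\log(MN)$. Their methods use truncated losses and multi-scale regularization, and are designed to work without a known moment bound. Like Yang, we assume that $\overline\sigma$ is known.

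## 5. Proofs of the results

Both proofs use a further independent observation $Z_{n+1}$ to define weights at time $n+1$ by (3) or (5). The estimators do not depend on it.

**PROOF OF THEOREM 1:** Fix $j$ and $n_0\le l\le n$. Drop the subscript $l$, write $Y=Y_{l+1}$ and $w_j'=w_{j,l+1}$, and evaluate all functions at $X_{l+1}$.

Comparing power series gives $\cosh z\le e^{z^2/2}$. Thus $1+\tanh z=e^z/\cosh z\ge e^{z-z^2/2}$ for every real $z$. By (3) and concavity of the logarithm,
$$\log\frac{w_j'}{w_j}\ge\sum_iw_i\left(z_{ij}-\tfrac12z_{ij}^2\right).\tag{6}$$
Both sides are integrable, since the left side is at most $\log2$ and $|z_{ij}|\le A(|Y|+A)/V$ for all $i$.

Let $E'$ denote expectation given $Z^l$ and $X_{l+1}$. Since $|c_{ij}|\le A$, we have $E'(Y-c_{ij})^2=\sigma^2+(u-c_{ij})^2\le V$. Therefore, by (2),
$$\begin{aligned}4V\,E'\left(z_{ij}-\tfrac12z_{ij}^2\right)&\ge2(f_j-f_i)(u-c_{ij})-\tfrac12(f_j-f_i)^2\\&=(f_j-f_i)(2u-m-f_j).\end{aligned}\tag{7}$$
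Averaging over $i$ with the weights $w_i$ replaces $f_i$ by $m$. So (6) gives
$$4V\,E'\log\frac{w_j'}{w_j}\ge(f_j-m)(2u-m-f_j)=(u-m)^2-(u-f_j)^2.$$

Take expectations, recalling that $X_{l+1}$ is independent of $Z^l$, and sum over $l$. The logarithms telescope, and $w_{j,n+1}\le1$, so
$$\sum_{l=n_0}^n\Big(E\|u-m_l\|^2-E\|u-f_{j,l}\|^2\Big)\le4V\,E\log\frac{w_{j,n+1}}{\pi_j}\le4V\log\frac1{\pi_j}.$$
Finally, $\|u-\hat u_n\|^2\le N^{-1}\sum_l\|u-m_l\|^2$ by convexity, and $E\|u-f_{j,l}\|^2\le R(l;\delta_j)$. Dividing by $N$ and taking the infimum over $j$ yields (4). ∎

**PROOF OF THEOREM 2:** Fix $\theta=(j,k)$. We may assume that $R(l;\delta_j)<\infty$ for $n_0\le l\le n$. Let $p(\cdot\mid x)=\phi_{u(x),\sigma(x)}$. By (5), the inequality $v_{\theta,n+1}\le1$ reads
$$\sum_{l=n_0}^n\log\frac p{q_l}(Y_{l+1}\mid X_{l+1})\le\log\frac1{\pi_j\omega_k}+\sum_{l=n_0}^n\log\frac p{g_{\theta,l}}(Y_{l+1}\mid X_{l+1}).\tag{8}$$
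The terms on the right are integrable. Each term on the left is at least the integrable variable $2(1-\sqrt{q_l/p})$, because $\log a\le a-1$. With $E'$ as above, this gives
$$E'\log(p/q_l)\ge d_H^2(p,q_l).$$
Put $\rho=\sigma^2/\sigma_k^2$. Since $\rho-1-\log\rho\le\rho-2+1/\rho=(\sigma^2-\sigma_k^2)^2/(\sigma^2\sigma_k^2)$, the formula for the normal density gives
$$E'\log\frac p{g_{\theta,l}}=\frac{\rho-1-\log\rho}2+\frac{(u-\hat u_{j,l})^2}{2\sigma_k^2}\le\overline\sigma^4\left\{(\sigma^2-\sigma_k^2)^2+(u-\hat u_{j,l})^2\right\}.$$
Taking expectations in (8), we obtain
$$\sum_{l=n_0}^nE\int d_H^2(p,q_l)\,dP_X\le\log\frac1{\pi_j\omega_k}+\overline\sigma^4\left\{N\|\sigma^2-\sigma_k^2\|^2+\sum_{l=n_0}^nR(l;\delta_j)\right\}.\tag{9}$$

Now fix $x$ and write $\phi=\phi_{t(x),s(x)}$. Both $p$ and $\phi$ have second moment at most $A^2+\overline\sigma^2$. The Cauchy–Schwarz inequality and $(\sqrt p+\sqrt\phi)^2\le2(p+\phi)$ give
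$$(u-t)^2=\left(\int y\,(\sqrt p+\sqrt\phi)(\sqrt p-\sqrt\phi)\,dy\right)^2\le4(A^2+\overline\sigma^2)\,d_H^2(p,\phi).$$
The density $p$ is a candidate in the minimization defining $\phi$, so $d_H(p,\phi)\le d_H(p,\bar q)+d_H(\bar q,\phi)\le2d_H(p,\bar q)$. Also $d_H^2(p,\cdot)$ is convex, because the square root is concave. Hence
$$(u-t)^2\le\frac{16(A^2+\overline\sigma^2)}N\sum_{l=n_0}^nd_H^2(p,q_l).$$
Integrate with respect to $P_X$, take expectations and apply (9). Since $\overline\sigma>1$, taking infima over $j$ and $k$ gives (1) with the stated constant. ∎

## References

[1] J.-Y. Audibert, "Fast learning rates in statistical inference through aggregation," *Ann. Statist.*, **37**, 1591–1646, 2009.

[2] A.R. Barron, "Are Bayes rules consistent in information?" in *Open Problems in Communication and Computation*, 85–91, Springer, 1987.

[3] F. Bunea and A. Nobel, "Sequential procedures for aggregating arbitrary estimators of a conditional mean," *IEEE Trans. Inform. Theory*, **54**, 1725–1735, 2008.

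[4] O. Catoni, "The mixture approach to universal model selection," Technical Report, École Normale Supérieure, Paris, 1997.

[5] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics 1851, Springer, 2004.

[6] N. Cesa-Bianchi, Y. Mansour and G. Stoltz, "Improved second-order bounds for prediction with expert advice," *Machine Learning*, **66**, 321–352, 2007.

[7] P. Gaillard, G. Stoltz and T. van Erven, "A second-order bound with excess losses," *Conference on Learning Theory*, 2014; arXiv:1402.2044.

[8] M.M. Høgsgaard, P. Rebeschini and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

[9] A. Juditsky, P. Rigollet and A.B. Tsybakov, "Learning by mirror averaging," *Ann. Statist.*, **36**, 2183–2206, 2008.

[10] A. Moulin, E. Esposito and D. van der Hoeven, "When lower-order terms dominate: adaptive expert algorithms for heavy-tailed losses," *Advances in Neural Information Processing Systems*, 2025; arXiv:2506.01722.

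[11] A. Traulsen, M.A. Nowak and J.M. Pacheco, "Stochastic dynamics of invasion and fixation," *Phys. Rev. E*, **74**, 011909, 2006.

[12] D. van der Hoeven, N. Zhivotovskiy and N. Cesa-Bianchi, "High-probability risk bounds via sequential predictors," arXiv:2308.07588, 2023.

[13] M. Wegkamp, "Model selection in nonparametric regression," *Ann. Statist.*, **31**, 252–273, 2003.

[14] Y. Yang, "Combining different procedures for adaptive regression," *J. Multivariate Anal.*, **74**, 135–161, 2000.
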